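# Between basic and approximate solutions of linear equations: asymptotically sharp $\ell_p$-errors of subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A\mathbf x=\mathbf b$ be a real system of full column-rank in $n$ unknowns. Denote by $\mathcal X_k$ the closure of the set of **scaled least squares solutions** of its subsystems of rank $n$ with at most $n+k$ equations. Thus $\mathcal X_0$ consists of the **basic solutions**. Let $F_p(n,k)$ be the worst ratio, over all systems, of the least $\ell_p$-error on $\mathcal X_k$ to the least $\ell_p$-error on $\mathbb R^n$, and let $1/p+1/q=1$. Main results:

(a) As $n/(k+1)\to\infty$, uniformly in $k\ge0$ and in $1\le p\le\infty$,
$$F_p(n,k)=(1+o(1))\;n^{1/q}\sup_{t\in\mathbb N,\ t>k}\frac{(t-k)^{1/p}}{t}.$$

(b) For $1<p<\infty$ and $n/2\le k\le n$, $\;F_p(n,k)^p=1+(2^{p-1}-1)(1-k/n)$.

(c) For fixed $1<p<\infty$, the $p$-th power of the expression in (a) is the worst ratio for every additive loss $\psi$ that is positive and nondecreasing on $(0,\infty)$, has $\psi(u)/u^p$ nonincreasing, and is regularly varying of index $p$ at $0$ or at $\infty$.

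Key words: Linear equations. Basic solutions. $\ell_p$-approximate solutions. Scaled least squares. Data selection.

## 0 Notation

**0.1** Except in § 6, $A\in\mathbb R^{m\times n}$ has rank $n\geq1$. Its rows are $\mathbf a_i^T$, and $A_I$ is the submatrix of the rows in $I$. The **residual** is $\mathbf r(\mathbf x):=A\mathbf x-\mathbf b$. We write $N(\cdot)$ for the null space, $\|\cdot\|$ for the Euclidean norm, and $q$ for the exponent conjugate to $p$.

**0.2** Equation $i$ is **tight** at $\mathbf x$ if $r_i(\mathbf x)=0$. The tight indices form the set $T(\mathbf x)$. For a point $\mathbf x$ and an index set $S$,
$$d(\mathbf x):=n-\operatorname{rank}A_{T(\mathbf x)},\qquad \nu(S):=|S|-\operatorname{rank}A_S .$$

**0.3** A **dependency** is a vector $\mathbf h\in N(A^T)$. For such a vector, $\mathbf h^T\mathbf r(\mathbf x)$ does not depend on $\mathbf x$. A set $S$ is **balanced** at $\mathbf x$ if it is the support of a dependency with $h_ir_i(\mathbf x)\ge0$ for all $i$. The empty set is balanced.

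**0.4** A point $\mathbf x$ is **enclosed** if some dependency has $h_ir_i(\mathbf x)>0$ for all $i\notin T(\mathbf x)$. The **cell** of $\mathbf x$ is
$$Q(\mathbf x):=\{\mathbf x':\ T(\mathbf x')\supset T(\mathbf x),\ \ r_i(\mathbf x')r_i(\mathbf x)\ge0\text{ for all }i\}.$$
If $\mathbf x$ is enclosed, then $\sum_i|h_i||r_i|$ is constant on $Q(\mathbf x)$. The cell is therefore a polytope, and all its points are enclosed. For $1<p<\infty$ the minimizer of $\|\mathbf r\|_p$ is enclosed, with $h_i=|r_i|^{p-1}\operatorname{sgn}r_i$.

**0.5** $\mathcal X_k$ is the closure of the set of the points
$$(A_I^TDA_I)^{-1}A_I^TD\,\mathbf b_I,\qquad |I|\le n+k,\quad \operatorname{rank}A_I=n,\quad D\text{ positive diagonal}.\tag{0.1}$$
It is unchanged when equations are multiplied by nonzero numbers, and it is equivariant under affine changes of the unknowns.

**0.6** For integers $k\ge0$ let
$$\gamma_p(k):=\sup_{t\in\mathbb N,\ t>k}\frac{(t-k)^{1/p}}{t}.$$
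For $1<p<\infty$, the choice $t=k+\lceil(q-1)(k+1)\rceil\le q(k+1)$ gives
$$\gamma_p(k)\ \ge\ \frac{(k+1)^{-1/q}}{p^{1/p}q^{1/q}}.\tag{0.2}$$
The number $p^{1/p}q^{1/q}$ is at most $2$, and tends to $1$ as $p\to1$ or $p\to\infty$. With this limiting value, (0.2) also holds for $p=1,\infty$.

## 1 Introduction

A basic solution of
$$A\mathbf x=\mathbf b\tag{1.1}$$
uses $n$ of the equations, whereas an $\ell_p$-approximate solution, a minimizer of $\|\mathbf r(\mathbf x)\|_p$, uses all of them. Berg [2] related the two for $p=2$, by placing the least squares solution in the convex hull of the basic solutions. Ben-Tal and Teboulle [1] did the same for every minimizer of $f(|\mathbf r(\mathbf x)|)$, where $f$ is **strictly isotone**, that is, continuous and strictly increasing in each variable. In particular, $\mathcal X_k$ is compact. Miao and Ben-Israel then found that, once scalings are allowed, the criterion makes no difference.

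**Lemma 1.1** ([10, Theorems 2.1 and 2.4]) For $1<p<\infty$, the minimizers of $\|D\mathbf r(\mathbf x)\|_p$, as $D$ ranges over the positive diagonal matrices, form a set independent of $p$. This set has the same closure as the set of minimizers of all strictly isotone functions of $|\mathbf r(\mathbf x)|$. □

So $\mathcal X_k$ contains everything that any strictly isotone criterion can extract from a subsystem of rank $n$ with $n+k$ equations. The sets $\mathcal X_0\subset\mathcal X_1\subset\cdots$ lead from the basic solutions to the approximate ones, and we ask how much each additional equation gains. Let $F_p(n,k)$ be the least constant such that
$$\min_{\mathbf x\in\mathcal X_k}\|\mathbf r(\mathbf x)\|_p\ \le\ F_p(n,k)\,\min_{\mathbf x\in\mathbb R^n}\|\mathbf r(\mathbf x)\|_p\tag{1.2}$$
for all systems (1.1) of rank $n$ in $n$ unknowns, with any number of equations.

For $p=2$ this is the problem of **weighted data selection** of Hanneke, Moran, Shlimovich and Yehudayoff, whose model also admits rank-deficient subsystems (see Remark 6.1). They showed in [5] that the ratio of squared errors is $n+1$ for $k=0$, using volume sampling [3], and is $1$ for $k\ge n$, using Steinitz's theorem. They posed the intermediate range as an open problem [6].

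Zhang [13] settled the cases $k=n-1$ and $n\le4$. Zhang also obtained a lower bound from direct sums of simplices, and conjectured that it is always exact; [13] reports independent work of Dewa on this bound and on $k=n-1$. The bound is asymptotic to $n/(4k)$ for $1\le k=o(n)$. Liu and Wang [8] settled the range $k\ge n/2$ and treated dimension five. All this work concerns least squares, for which the Pythagorean identity and determinantal averaging are available.

Our main result covers the whole $\ell_p$ scale.

**Theorem 1.1** For every $\varepsilon>0$ there is a number $K_\varepsilon$ such that, for all $1\le p\le\infty$, $k\ge0$ and $n\ge K_\varepsilon(k+1)$,
$$\gamma_p(k)\,n^{1/q}\ \le\ F_p(n,k)\ \le\ (1+\varepsilon)\,\gamma_p(k)\,n^{1/q}.\tag{1.3}$$

For fixed $1<p<\infty$ and $n/k\to\infty$, if $qk$ is a positive integer or $k\to\infty$, this reads
$$F_p(n,k)\sim\frac{(n/k)^{1/q}}{p^{1/p}\,q^{1/q}}.$$
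A direct sum of about $qk$ simplices is then asymptotically the worst system. The case $p=2$ confirms the conjecture of [13] to leading order. We do not determine the exact value of $F_p(n,k)$ for $0<k<n/2$, and we give no estimate of $K_\varepsilon$.

The paper proceeds as follows:

• Section 2 gives criteria for membership in $\mathcal X_k$, bounds valid for all $p,n,k$, and the exact value for $k\ge n/2$.

• In § 3 we show that, if making equations tight costs about as much as it does in a simplex, then the normalized rows gather in at most $(1+o(1))n$ clusters.

• In § 4 we prove the upper bound for systems with such clusters.

• In § 5 we show that a counterexample to Theorem 1.1 could be chosen to satisfy the hypothesis of § 3.

• Section 6 treats matrices of arbitrary rank, and other isotone functions.

## 2 Subsystems with $n+k$ equations

**Lemma 2.1** If $S$ is balanced at $\mathbf x$ and $A_{S\cup T(\mathbf x)}$ has rank $n$, then $\mathbf x\in\mathcal X_{\nu(S)}$.

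Proof. Let $\mathbf h$ be the dependency that balances $S$. Add $n-\operatorname{rank}A_S$ tight indices to $S$, to get a set $I$ of rank $n$ and size $n+\nu(S)$. Give the tight equations of $I$ the weight $\lambda\ge1$, and the others the positive weights $h_i/r_i(\mathbf x)$. Let $\mathbf x+\mathbf u$ be the solution (0.1), and put $G_\lambda:=A_I^TDA_I$. Then
$$G_\lambda\mathbf u=-\sum_{i\notin T(\mathbf x)}h_i\mathbf a_i=\sum_{i\in I\cap T(\mathbf x)}h_i\mathbf a_i .$$
Hence $\mathbf u^TG_\lambda\mathbf u\le\|\mathbf h\|\,(\mathbf u^TG_\lambda\mathbf u/\lambda)^{1/2}$. It follows that $\mathbf u^TG_1\mathbf u\le\|\mathbf h\|^2/\lambda$, so $\mathbf u\to\mathbf 0$ as $\lambda\to\infty$. □

**Lemma 2.2** For every point $\mathbf z$ and every integer $d\ge1$ with $d(\mathbf z)\le d\le n$,
$$\min_{\mathbf x\in\mathcal X_k}\|\mathbf r(\mathbf x)\|_p\le F_p(d,k)\,\|\mathbf r(\mathbf z)\|_p .$$

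Proof. Choose a set $T_0\subset T(\mathbf z)$ of $n-d$ independent rows. On the flat that they define, (1.1) becomes a system of rank $d$ in $d$ unknowns. It suffices to show that a scaled least squares solution $\mathbf x$ of a subsystem $I$ of this system, of rank $d$ and size at most $d+k$, lies in $\mathcal X_k$.

The normal equations of $\mathbf x$ provide a set $S\subset I\cup T_0$, balanced at $\mathbf x$, with $S\cup T(\mathbf x)\supset I\cup T_0$. The set $I\cup T_0$ has rank $n$ and size at most $n+k$. So $\nu(S)\le k$, and Lemma 2.1 applies. □

For an index set $S$, let $N_S$ be the space of restrictions of dependencies to the complement of $S$. An **ear** of $S$ at $\mathbf x$ is a vector $\mathbf e$, of minimal support among the nonzero vectors of $N_S$, such that $e_ir_i(\mathbf x)\ge0$ for all $i\notin S$. Building sets from ears follows the classical decomposition of positive bases, see Reay [11].

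**Lemma 2.3** Let $S$ be balanced at $\mathbf x$.

(a) Every $\mathbf g\in N_S$ with all $g_ir_i(\mathbf x)\ge0$ is a sum of ears supported in the support of $\mathbf g$.

(b) If $E$ is the support of an ear, then $S\cup E$ is balanced at $\mathbf x$, and $\nu(S\cup E)=\nu(S)+1$.

(c) Give the indices nonnegative weights, and let $1\le l\le\nu(S)$. Some $S'\subset S$, balanced at $\mathbf x$ and with $\nu(S')=l$, carries at least the fraction $l/\nu(S)$ of the weight of $S$.

(d) If $\mathbf x$ is enclosed, then every $i\notin S\cup T(\mathbf x)$ is in the support of an ear, and $\mathbf x\in\mathcal X_{\nu(S)+\kappa}$, where $\kappa:=n-\operatorname{rank}A_{S\cup T(\mathbf x)}$.

Proof. Let $\mathbf h$ balance $S$.

(a) Every vector of a subspace is a sum of vectors of minimal support in that subspace whose nonzero entries have the same signs as its own [12].

(b) Extend the ear to a dependency and add a large multiple of $\mathbf h$. This balances $S\cup E$. By minimality, every dependency supported in $S\cup E$ restricts to a multiple of the ear, which gives the value of $\nu$.

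(c) The dependencies $\mathbf g$ supported in $S$ with all $g_ih_i\ge0$ form a pointed cone of dimension $\nu(S)$. It has at least $\nu(S)$ facets. Each coordinate in $S$ vanishes identically on at most one facet. So for some facet, the coordinates vanishing on it carry at most the fraction $1/\nu(S)$ of the weight. The support of a relative interior point of that facet is balanced, and its value of $\nu$ is $\nu(S)-1$. Repeat this until $l$ is reached.

(d) The first assertion follows from (a). If $\kappa>0$, some row lies outside the span of the rows in $S\cup T(\mathbf x)$. Adding an ear through it lowers $\kappa$ and raises $\nu$ by one. After at most $\kappa$ such steps Lemma 2.1 applies. □

**Example 2.1** (Based on the construction of [13].) Let $t>k$, and divide the unknowns into $t$ blocks of sizes $n_l\ge\lfloor n/t\rfloor$. For each block take $n_l+1$ equations: each of its unknowns is $0$, and their sum is $1$. Setting the unknowns of block $l$ equal to $1/(n_l+1)$ gives, for $p<\infty$,
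$$\|\mathbf r\|_p^p=\sum_l(n_l+1)^{1-p}\le t^p\,n^{1-p}.$$
A subsystem as in (0.1) omits at least $t-k$ equations, no two from the same block. In such a block the retained equations are solved exactly, and the omitted one has residual $\pm1$. Thus $\|\mathbf r\|_p^p\ge t-k$ on $\mathcal X_k$.

**Theorem 2.1** For all $1\le p\le\infty$, $n\ge1$ and $k\ge0$,
$$\gamma_p(k)\,n^{1/q}\le F_p(n,k)\le\Big(\Big\lfloor\frac n{k+1}\Big\rfloor+1\Big)^{1/q}.$$

Proof. For a fixed system both minima in (1.2) are continuous in $p\in[1,\infty]$, so we may take $1<p<\infty$. The lower bound is Example 2.1. The upper bound uses a dimension count, which is an elementary relative of the barycenter theorem of Dobbins [4].

Let $\mathbf x^*$ minimize $\|\mathbf r\|_p$, put $K:=\lfloor n/(k+1)\rfloor+1$, and take a vertex of the polytope
$$\{(\mathbf x^1,\dots,\mathbf x^K)\in Q(\mathbf x^*)^K:\ \mathbf x^1+\dots+\mathbf x^K=K\mathbf x^*\}.$$
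The sum of the spaces $N(A_{T(\mathbf x^l)})$ is direct, since otherwise the vertex could be moved in two opposite directions. So one of these points, $\mathbf x$, has $d(\mathbf x)\le\lfloor n/K\rfloor\le k$. By Lemma 2.3(d) with $S=\emptyset$, $\mathbf x\in\mathcal X_k$. Moreover $|\mathbf r(\mathbf x)|\le K|\mathbf r(\mathbf x^*)|$, and by § 0.4,
$$\|\mathbf r(\mathbf x)\|_p^p\le K^{p-1}\sum_i|r_i(\mathbf x^*)|^{p-1}|r_i(\mathbf x)|=K^{p-1}\|\mathbf r(\mathbf x^*)\|_p^p .\qquad\square$$

The case $p=2$ of the next result is due to Liu and Wang [8]. The reduction to independent lines in its proof follows the argument of [13] for $k=n-1$.

**Theorem 2.2** If $1<p<\infty$ and $n/2\le k\le n$, then $F_p(n,k)^p=1+(2^{p-1}-1)(1-k/n)$.

Proof. In Example 2.1 with $n$ blocks of size one, the least value of $\|\mathbf r\|_p^p$ is $n2^{1-p}$. On $\mathcal X_k$ it is at least $n-k+k2^{1-p}$. This gives the lower bound.

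For the upper bound, let $\mathbf x^*$ minimize $\|\mathbf r\|_p$. We may assume that the numbers $\pi_i:=|r_i(\mathbf x^*)|^p$ have sum $1$. Put $T:=T(\mathbf x^*)$. Starting from $S=\emptyset$, add ears at $\mathbf x^*$ as long as one of them raises the rank of $A_{S\cup T}$ by at least two. This stops after $j\le n/2\le k$ steps, and $U:=N(A_{S\cup T})$ then has dimension $d\le n-2j$. If $d\le k-j$, then $\mathbf x^*\in\mathcal X_k$. So let $d>k-j$.

The functionals $\varphi_i(\mathbf u):=\mathbf a_i^T\mathbf u/r_i(\mathbf x^*)$, $i\notin S\cup T$, span the dual of $U$ and satisfy $\sum\pi_i\varphi_i=0$. By Lemma 2.3(a), the indices of a minimal linear relation among them with positive coefficients lie in the support of a single ear. Such a relation therefore has at most two terms. Consequently each nonzero $\varphi_i$ has a negative multiple among the others. Any minimal relation among distinct lines $\mathbb R\varphi_i$ could then be made positive, so these lines are independent. They provide $d$ coordinates on $U$, and $\sum\pi_i\varphi_i=0$ holds on each line separately.

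Move one coordinate from $0$ to the nearest value at which one of its equations becomes tight. Then $|\varphi_i|\le1$ on that line, and its error $\sum\pi_i(1+\varphi_i)^p$ is at most $2^{p-1}\sum\pi_i$. Do this for the $d-(k-j)$ lines of least weight $\sum\pi_i$. The resulting point lies in $Q(\mathbf x^*)$, and in $\mathcal X_k$ by Lemma 2.3(d). The total weight of these lines is at most $1-(k-j)/(n-2j)\le1-k/n$. □

We need two more elementary facts. The first is a form of Stechkin's inequality.

**Lemma 2.4** If $0\le y_i\le M$ for all $i$, then $\|\mathbf y\|_p\le\gamma_p(k)\,(kM+\sum_iy_i)$.

Proof. Sort $\mathbf y$ decreasingly and place $k$ entries $M$ in front. The result is a nonnegative combination of the vectors $(1/t,\dots,1/t,0,\dots,0)$ with $t$ nonzero entries. The coefficients have sum $kM+\sum y_i$. Delete the first $k$ coordinates and use the triangle inequality. □

**Lemma 2.5** Let finitely many affine functions $f_i$ be given on an affine space, and suppose that their linear parts $f_i'$ have only the trivial common zero. Let $U(\mathbf z)$ be the common null space of the $f_i'$ with $f_i(\mathbf z)=0$. Suppose that all $f_i(\mathbf z)\ge0$, that $W$ is a subspace of $U(\mathbf z)$, and that $\mathbf u$ is a vertex of
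$$\{\mathbf u\in W:\ |f_i'(\mathbf u)|\le f_i(\mathbf z)\text{ for all }i\}.$$
Then $\dim U(\mathbf z+\mathbf u)+\dim U(\mathbf z-\mathbf u)\le2\dim U(\mathbf z)-\dim W$.

Proof. The spaces $U(\mathbf z+\mathbf u)$, $U(\mathbf z-\mathbf u)$ and $W$ lie in $U(\mathbf z)$. Their intersection is trivial, because $\mathbf u$ is a vertex. So their codimensions in $U(\mathbf z)$ add up to at least $\dim U(\mathbf z)$. □

## 3 Tight equations are expensive

In §§ 3 and 4, $p$ ranges over a fixed compact subset of $(1,\infty)$, and constants may depend on this subset.

Suppose that the $\ell_p$-approximate solution has no zero residual. Move it to the origin, divide each equation by its residual there, and make a linear change of the unknowns. The residuals, and the $p$-th power of the error divided by its least value, become
$$s_i(\mathbf x)=1+\mathbf a_i^T\mathbf x,\qquad L(\mathbf x)=\sum_i\pi_i|s_i(\mathbf x)|^p,$$
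where
$$\pi_i>0,\qquad\sum_i\pi_i=1,\qquad\sum_i\pi_i\mathbf a_i=\mathbf 0,\qquad\sum_i\pi_i\mathbf a_i\mathbf a_i^T=I .\tag{3.1}$$
We call such a system **normal**. Since $\sum\pi_is_i(\mathbf x)=1$, both $L(\mathbf x)$ and $\|\mathbf s(\mathbf x)\|_\infty$ are at least $1$. We also put $\mathbf a_0:=\mathbf 0$ and $s_0:=1$.

**Theorem 3.1** Consider a sequence of normal systems, with $n\to\infty$, and numbers $\delta\to0$. Suppose that
$$L(\mathbf x)\ge(n/d)^{(p-1)(1-\delta)}\tag{3.2}$$
for all $\mathbf x$ and all integers $d$ with $\max\{d(\mathbf x),n/4\}\le d\le n$. Then there are sets $R$ of at most $(1+o(1))n$ rows such that
$$\sum_i\pi_i\min_{l\in R\cup\{0\}}\|\mathbf a_i-\mathbf a_l\|^2=o(n).$$

Proof. By (3.2), uniformly for $1/3\le\lambda\le1$,
$$d(\mathbf x)\le\lambda n\quad\Longrightarrow\quad L(\mathbf x)\ge\lambda^{1-p}-o(1).\tag{3.3}$$
We use Lemma 2.5 with $f_i=s_i$, so that $\dim U(\mathbf z)=d(\mathbf z)$.

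*Step 1. No row is long.* Let $\mathbf a_l$ be a longest row, and $\mathbf x:=-\mathbf a_l/\|\mathbf a_l\|^2$. Then $d(\mathbf x)\le n-1$, and $|\mathbf a_i^T\mathbf x|\le1$ for all $i$. On $[-1,1]$ we have $(1+\xi)^p\le1+p\xi+C\xi^2$, so $L(\mathbf x)\le1+C/\|\mathbf a_l\|^2$. Comparison with (3.2) for $d=n-1$ gives a constant $C_1$ such that
$$\|\mathbf a_i\|^2\le C_1n\quad\text{for all }i .\tag{3.4}$$

*Step 2. A test for small eigenvalues.* Let $\lambda$ be $1/2$ or $1$. Suppose that points $\mathbf z$ satisfy
$$0\le s_i(\mathbf z)\le2,\qquad d(\mathbf z)\le(\lambda+o(1))n,\qquad L(\mathbf z)\le\lambda^{1-p}+o(1).$$
Suppose also that positive semidefinite matrices $G$ satisfy $\mathbf u^TG\mathbf u=o(1)$, uniformly on $\{\mathbf u:|\mathbf a_i^T\mathbf u|\le s_i(\mathbf z)\text{ for all }i\}$. We claim that, for each fixed $\varepsilon>0$, the compression of $G$ to $U(\mathbf z)$ has only $o(n)$ eigenvalues exceeding $\varepsilon$.

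Otherwise, along a subsequence, there are subspaces $W\subset U(\mathbf z)$ with $\dim W\ge\theta n$ on which $\mathbf u^TG\mathbf u\ge\varepsilon\|\mathbf u\|^2$. Here $\theta\in(0,1/4]$ is fixed. Take $\mathbf u$ as in Lemma 2.5. After a possible change of its sign,
$$d(\mathbf z+\mathbf u)\le(\lambda-\theta/2+o(1))n .$$
But $\|\mathbf u\|=o(1)$, and all residuals at $\mathbf z+\mathbf u$ lie in $[0,4]$. Hence
$$L(\mathbf z+\mathbf u)\le L(\mathbf z)+C\sum_i\pi_i|\mathbf a_i^T\mathbf u|\le L(\mathbf z)+C\|\mathbf u\|\le\lambda^{1-p}+o(1).$$
This contradicts (3.3).

*Step 3. Each vertex nearly splits the system.* In each system take any vertex $\mathbf v$ of
$$\mathcal B:=\{\mathbf u:\ |\mathbf a_i^T\mathbf u|\le1\text{ for all }i\},$$
and put $\xi_i:=\mathbf a_i^T\mathbf v$. By convexity, $u^p\le2^{p-1}u-(2^{p-1}-1)\min\{u,2-u\}$ on $[0,2]$. Therefore
$$L(\pm\mathbf v)\le2^{p-1}-(2^{p-1}-1)\sum_i\pi_i(1-|\xi_i|).$$
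By (3.3), both $d(\mathbf v)$ and $d(-\mathbf v)$ are at least $n/2-o(n)$. By Lemma 2.5 their sum is at most $n$. Using (3.3) once more,
$$d(\pm\mathbf v)=n/2+o(n),\qquad\sum_i\pi_i(1-|\xi_i|)=o(1).\tag{3.5}$$

Let $G:=\sum_{\xi_i<0}\pi_i\mathbf a_i\mathbf a_i^T$. If $|\mathbf a_i^T\mathbf u|\le s_i(\mathbf v)$ for all $i$, then $\mathbf u^TG\mathbf u\le\sum\pi_i(1-|\xi_i|)^2=o(1)$. By Step 2 at $\mathbf v$ and the minimax principle, $G$ has at least $n/2-o(n)$ eigenvalues in $[0,\varepsilon]$. Step 2 at $-\mathbf v$ gives the same for $I-G$. As $\varepsilon$ is arbitrary,
$$\operatorname{tr}G(I-G)=o(n).\tag{3.6}$$

*Step 4. Correlated rows are close.* Define
$$\omega_{ij}:=\frac{\pi_i\pi_j(\mathbf a_i^T\mathbf a_j)^2}n,\qquad\omega_i:=\sum_j\omega_{ij}=\frac{\pi_i\|\mathbf a_i\|^2}n,\qquad H:=\sum_{i,j}\omega_{ij}(\mathbf a_i-\mathbf a_j)(\mathbf a_i-\mathbf a_j)^T .$$
Then $\sum\omega_i=1$. By (3.4), $\omega_i\le C_1\pi_i$, so the eigenvalues of $H$ are at most $4C_1$.

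Let $\mathbf v$ be a vertex at which the convex function $\mathbf u^TH\mathbf u$ attains its maximum on $\mathcal B$. Separate the pairs in which exactly one of $\xi_i,\xi_j$ is negative from the other pairs. By (3.5) and (3.6),
$$\mathbf v^TH\mathbf v=\sum_{i,j}\omega_{ij}(\xi_i-\xi_j)^2\le\frac8n\operatorname{tr}G(I-G)+2C_1\sum_i\pi_i(1-|\xi_i|)=o(1).$$
Now Step 2 applies to $H$, with $\mathbf z=\mathbf 0$ and $\lambda=1$. It follows that $\operatorname{tr}H=o(n)$.

*Step 5. The clusters.* Choose positive numbers $\tau\to0$ with $\operatorname{tr}H\le\tau^4n$. Let $B_i:=\{j:\|\mathbf a_j-\mathbf a_i\|\le\tau\sqrt n\}$. Call $i$ good if $\omega_i>0$ and $\sum_{j\in B_i}\omega_{ij}\ge(1-\tau)\omega_i$. Every other index contributes at least $\tau^3n\,\omega_i$ to $\operatorname{tr}H$. So the sum of $\pi_i\|\mathbf a_i\|^2$ over the other indices is at most $\tau n$.

The Cauchy–Schwarz inequality gives $\omega_{ij}\le n\,\omega_i\omega_j$. Hence $\sum_{j\in B_i}\omega_j\ge(1-\tau)/n$ for good $i$. Let $R$ be a maximal set of good indices whose sets $B_i$ are disjoint. Then $|R|\le n/(1-\tau)$, and every good row is within $2\tau\sqrt n$ of a row in $R$. The sum in the theorem is thus at most $(\tau+4\tau^2)n$. □

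## 4 The rows of $A$ are clustered

**Theorem 4.1** For every $0<\varepsilon\le1/10$ there is a $\tau>0$ with the following property. Let $1\le k\le\tau n$, and let a normal system have a set $R$ of at most $(1+\tau)n$ rows with
$$\sum_i\pi_i\min_{l\in R\cup\{0\}}\|\mathbf a_i-\mathbf a_l\|^2\le\tau n .\tag{4.1}$$
Then some $\mathbf x\in\mathcal X_k$ has $L(\mathbf x)^{1/p}\le(1+8\varepsilon)\,\gamma_p(k)\,n^{1/q}$.

We shall keep the residuals on a balanced set fixed, and move at random until almost no freedom remains. The balanced set and the starting point are chosen together, so that the other residuals in $R$ can be estimated by Lemma 2.4.

Proof. Let $c(i)\in R\cup\{0\}$ attain the minimum in (4.1), and put $N:=(1+\tau)n$. Define
$$\beta_l:=N^{-1/q}\Big(\sum_{c(i)=l}\pi_i\Big)^{1/p}\quad(l\in R),\qquad\beta_l:=0\quad(l\notin R),$$
$$y_l(\mathbf x):=\beta_l|s_l(\mathbf x)|,\qquad y(S,\mathbf x):=\sum_{l\in S}y_l(\mathbf x).$$
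By Hölder's inequality, $\sum\beta_l\le1$. Below, $C$ denotes constants that depend on $\varepsilon$ but not on $\tau$, $n$, $k$ or the system.

*Step 1. Choice of a cell.* Let $\mathbf x^0$ minimize
$$f(\mathbf x):=\sum_i(\beta_i+\varepsilon\pi_i)|s_i(\mathbf x)|+\varepsilon\|\mathbf s(\mathbf x)\|_\infty .$$
Then $f(\mathbf x^0)\le f(\mathbf 0)\le1+2\varepsilon$, so $\|\mathbf s(\mathbf x^0)\|_\infty\le2/\varepsilon$. The subgradient condition provides a dependency $\mathbf h$ with $\mathbf h^T\mathbf s(\mathbf x^0)=f(\mathbf x^0)$ and
$$h_i\operatorname{sgn}s_i(\mathbf x^0)\ge\beta_i+\varepsilon\pi_i\qquad\text{for }i\notin T(\mathbf x^0).$$
Thus $\mathbf x^0$ is enclosed, and on its cell $Q:=Q(\mathbf x^0)$,
$$\sum_iy_i(\mathbf x)\le1+2\varepsilon,\qquad\sum_i\pi_i|s_i(\mathbf x)|\le2/\varepsilon .\tag{4.2}$$

*Step 2. Choice of a balanced set.* Let $k':=\lfloor\varepsilon k\rfloor$ and $k_1:=k-2k'\ge4k/5$. A triple $(\mathbf x,S,j)$ is admissible if $\mathbf x\in Q$, the set $S$ is balanced at $\mathbf x$, and $j$ is an integer with $j\ge\max\{k_1,\nu(S)\}$. For such a triple define
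$$\mu:=\frac{y(S,\mathbf x)}j,\qquad M:=\mu+\frac\varepsilon k,$$
$$P:=\{\mathbf x'\in Q:\ s_i(\mathbf x')=s_i(\mathbf x)\text{ for }i\in S\cup T(\mathbf x)\},\qquad Z:=\{i\notin S:\ \max_Py_i>M\},$$
$$J:=k\mu-\frac{\varepsilon j}{4k}-\frac{\varepsilon^2}8\,y(Z,\mathbf x)-\frac{\varepsilon^5}{16}\log\|\mathbf s(\mathbf x)\|_\infty .$$
By (4.2), $k\mu\le2$.

The function $J$ attains its maximum. Indeed $J\le2-\varepsilon j/(4k)$, so only finitely many pairs $(S,j)$ matter, and for each of them the admissible points form a compact set. It remains to see that $y(Z,\mathbf x)$ is lower semicontinuous. Let $i\in Z$ at $\mathbf x$. Then $y_i(\mathbf x+\theta(\mathbf x'-\mathbf x))>M$ for some $\mathbf x'\in P$ and $0<\theta<1$. For admissible $\tilde{\mathbf x}$ near $\mathbf x$ we have $T(\tilde{\mathbf x})\subset T(\mathbf x)$, and $\tilde{\mathbf x}+\theta(\mathbf x'-\mathbf x)$ belongs to the set $P$ of $\tilde{\mathbf x}$. So $i\in Z$ at $\tilde{\mathbf x}$ too, as required.

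From now on $(\mathbf x,S,j)$ is a maximizer. We prove four properties of it.

(i) *$\|\mathbf s(\mathbf x)\|_\infty\le\Lambda:=(2/\varepsilon)\exp(48/\varepsilon^5)$.*

This follows by comparison with $(\mathbf x^0,\emptyset,k_1)$, whose value is at least $-1-\frac{\varepsilon^5}{16}\log(2/\varepsilon)$.

(ii) *$j\le k-k'$.*

There is an admissible triple $(\mathbf x,S',k_1)$ whose value of $\mu$ is no smaller. Take $S'=S$ if $\nu(S)\le k_1$, and use Lemma 2.3(c) otherwise. Comparison gives $\varepsilon(j-k_1)/(4k)\le\varepsilon^2/4$. Hence $j-k_1\le k'$.

(iii) *The support $E$ of any ear of $S$ at $\mathbf x$ satisfies $y(E,\mathbf x)\le M-\varepsilon/(2k)$.*

Otherwise pass to $(\mathbf x,S\cup E,j+1)$, which is admissible by Lemma 2.3(b). The term $k\mu$ increases by more than $\varepsilon/(2(j+1))\ge\varepsilon/(4k)$. Since $M$ increases and $P$ does not grow, $Z$ does not grow. So $J$ increases, a contradiction.

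(iv) *$y(Z,\mathbf x)\le\varepsilon^2kM$.*

For $\mathbf x'\in P$ the triple $(\mathbf x',S,j)$ is admissible and has the same $\mu$. Its sets $P$ and $Z$ are contained in those of $\mathbf x$. So, with $Z$ kept fixed, $\mathbf x$ minimizes $y(Z,\mathbf x')+\frac{\varepsilon^3}2\log\|\mathbf s(\mathbf x')\|_\infty$ on $P$. Since $\log u\le u-1$, it also minimizes on $P$ the convex function
$$y(Z,\mathbf x')+\frac{\varepsilon^3}2\,\frac{\|\mathbf s(\mathbf x')\|_\infty}{\|\mathbf s(\mathbf x)\|_\infty}.$$
Now $P$ is a neighborhood of $\mathbf x$ in the flat $\mathbf x+N(A_{S\cup T(\mathbf x)})$. The subgradient condition on this flat gives $\mathbf g\in N_S$ and a probability vector $(\theta_i)$ such that, for $i\notin S$,
$$g_is_i(\mathbf x)=\begin{cases}y_i(\mathbf x)+\varepsilon^3\theta_i/2,&i\in Z,\\ \varepsilon^3\theta_i/2,&i\notin Z.\end{cases}$$

By Lemma 2.3(a), $\mathbf g$ is a sum of ears. Let $\mathbf e$ be one of them, with support $E$. The sum $\sigma:=\sum_{i\in E}e_is_i$ is constant on $P$, and its terms are nonnegative there. For $i\in Z\cap E$, evaluation at a point of $P$ where $y_i>M$ gives $M|e_i|\le\beta_i\sigma$. Multiply by $|s_i(\mathbf x)|$, add over $i$, and use (iii):
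$$M\sum_{i\in Z}e_is_i(\mathbf x)\le\sigma\,y(E,\mathbf x)\le\Big(M-\frac\varepsilon{2k}\Big)\sigma .$$
Adding over the ears,
$$M\,y(Z,\mathbf x)\le\Big(M-\frac\varepsilon{2k}\Big)\Big(y(Z,\mathbf x)+\frac{\varepsilon^3}2\Big),$$
which implies (iv).

*Step 3. A random walk.* We use a walk that keeps every constraint it meets and avoids a few leading singular directions. Both devices come from discrepancy theory, see [9] and [7].

On the flat $\mathbf x+N(A_{S\cup T(\mathbf x)})$ consider the affine functions
$$\operatorname{sgn}(s_i(\mathbf x))\,s_i\quad(\text{all }i),\qquad M-\beta_i\operatorname{sgn}(s_i(\mathbf x))\,s_i\quad(i\in Z).\tag{4.3}$$
They are nonnegative at $\mathbf x$, by (iii) and Lemma 2.3(d). Any point at which they are all nonnegative lies in $P$. There they equal $|s_i|$ and $M-y_i$, and $y_i\le M$ for every $i\notin S$. Define $U(\cdot)$ from the functions (4.3) as in Lemma 2.5. Put
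$$H:=\sum_i\pi_i(\mathbf a_i-\mathbf a_{c(i)})(\mathbf a_i-\mathbf a_{c(i)})^T,$$
so that $\operatorname{tr}H\le\tau n$. Choose $K=2^w$, with $w$ an integer, and numbers $\rho_t$ by
$$\frac{4n}{\varepsilon^2k}\le K<\frac{8n}{\varepsilon^2k},\qquad\rho_t:=\frac nK\,2^{(w-t)/2}\quad(0\le t<w).$$

Start at $X_0:=\mathbf x$. Given $X_t$, let $B_t$ be the matrix with columns $\sqrt{\pi_i|s_i(X_t)|}\,H^{1/2}\mathbf a_i$. For $\mathbf u\in U(X_t)$ put
$$\zeta_i(\mathbf u):=\sqrt{\pi_i/|s_i(X_t)|}\;\mathbf a_i^T\mathbf u .$$
If $s_i(X_t)=0$, then $\mathbf a_i^T\mathbf u=0$, and we put $\zeta_i(\mathbf u):=0$. By (3.1), $H^{1/2}\mathbf u=B_t\,\boldsymbol\zeta(\mathbf u)$.

Let $W_t$ consist of the $\mathbf u\in U(X_t)$ for which $\boldsymbol\zeta(\mathbf u)$ is orthogonal to the first $\lfloor\rho_t\rfloor$ right singular vectors of $B_t$. Take a vertex $\mathbf u_t$ as in Lemma 2.5, and let $X_{t+1}:=X_t\pm\mathbf u_t$, with an independent fair sign. Finally put $X:=X_w$.

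Each function (4.3) is a nonnegative martingale along the walk, and at most doubles in a step. Hence
$$\mathbb E|s_i(X_t)|=|s_i(\mathbf x)|\le\Lambda,\qquad|s_i(X)|\le\Lambda K .\tag{4.4}$$
Lemma 2.5 gives $\mathbb E\dim U(X_{t+1})\le\frac12(\mathbb E\dim U(X_t)+\rho_t)$. Since $\sum_{i\ge1}2^{-i/2}<3$,
$$\mathbb E\dim U(X)\le4n/K\le\varepsilon^2k .$$
By (4.4) and (iv), the expected number of indices $i\in Z$ with $y_i(X)=M$ is also at most $\varepsilon^2k$. Dropping these constraints from the definition of $U(X)$ shows that
$$\kappa:=n-\operatorname{rank}A_{S\cup T(X)}$$
has expectation at most $2\varepsilon^2k$. So $\kappa\le k'$ with probability at least $1-2\varepsilon$. The point $X\in Q$ is enclosed, and $S$ is balanced at $X$. By (ii) and Lemma 2.3(d),
$$\operatorname{Prob}(X\in\mathcal X_k)\ge4/5 .\tag{4.5}$$

*Step 4. Residuals follow those of their clusters.* Let $\Delta_i:=s_i(X)-s_{c(i)}(X)$, so that $\sum\pi_i\Delta_i^2=X^THX$. By (4.2), $\|\boldsymbol\zeta(\mathbf u_t)\|^2\le\sum\pi_i|s_i(X_t)|\le2/\varepsilon$. The choice of $W_t$, together with (4.4) and (3.1), gives
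$$\mathbf u_t^TH\mathbf u_t\le\frac{2}{\varepsilon\rho_t}\operatorname{tr}B_t^TB_t,\qquad\mathbb E\operatorname{tr}B_t^TB_t\le\Lambda\operatorname{tr}H\le\Lambda\tau n .$$
The increments of the walk have conditional mean zero. Also $\sum1/\rho_t\le3K/n$ and $\tau K\ge1$. Therefore
$$\mathbb E\sum_i\pi_i\Delta_i^2=\mathbf x^TH\mathbf x+\sum_t\mathbb E\,\mathbf u_t^TH\mathbf u_t\le4\Lambda^2+\frac{6\Lambda\tau K}\varepsilon\le C\tau K .$$
For $p\ge2$ combine this with $|\Delta_i|\le2\Lambda K$. For $p<2$ combine it with $\mathbb E|\Delta_i|\le2\Lambda$ by Hölder's inequality. In both cases
$$\mathbb E\sum_i\pi_i|\Delta_i|^p\le C\tau^{\alpha}K^{p-1},\qquad\alpha:=\min\{1,p-1\}.$$
By (0.2), $K^{1/q}\le C\gamma_p(k)n^{1/q}$. So Markov's inequality and (4.5) provide an outcome $X\in\mathcal X_k$ with
$$\Big(\sum_i\pi_i|\Delta_i|^p\Big)^{1/p}\le C\tau^{\alpha/p}\,\gamma_p(k)\,n^{1/q}.\tag{4.6}$$

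*Step 5. The error of $X$.* We have $y_l(X)\le M$ for $l\notin S$, and $y(S,X)=j\mu$. Using (4.2), $k-j\le2\varepsilon k$ and $k\mu\le2$,
$$kM+\sum_{l\notin S}y_l(X)\le1+3\varepsilon+(k-j)\mu\le1+7\varepsilon .$$
By Lemma 2.4,
$$\sum_{c(i)\in R\setminus S}\pi_i|s_{c(i)}(X)|^p=N^{p-1}\sum_{l\notin S}y_l(X)^p\le\big((1+7\varepsilon)\gamma_p(k)N^{1/q}\big)^p .$$
If $c(i)\in S\cup\{0\}$, then $|s_{c(i)}(X)|\le\Lambda$. With (4.6), the triangle inequality gives
$$L(X)^{1/p}\le\big[(1+7\varepsilon)(1+\tau)+C\tau^{\alpha/p}\big]\gamma_p(k)\,n^{1/q}+\Lambda .$$
Finally $\gamma_p(k)n^{1/q}\ge\frac12(2\tau)^{-1/q}$ by (0.2). The theorem follows when $\tau$ is small enough. □

## 5 $A$ is any matrix of full column-rank

**Proof of Theorem 1.1.** The lower bound is in Theorem 2.1. That theorem and (0.2) also give
$$\frac{F_p(n,k)}{\gamma_p(k)\,n^{1/q}}\le\Big(1+\frac{k+1}n\Big)\,p^{1/p}q^{1/q}.\tag{5.1}$$
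Suppose that the upper bound in (1.3) is false. Then there are $\varepsilon_0>0$ and a sequence of triples $(p,n,k)$ with $n/(k+1)\to\infty$ and
$$F_p(n,k)>(1+\varepsilon_0)\,\gamma_p(k)\,n^{1/q}.\tag{5.2}$$
By (5.1), $p$ eventually stays in a compact subset of $(1,\infty)$. Since $\gamma_p(0)=1$, Theorem 2.1 also shows that eventually $k\ge1$.

We first pass to a dimension at which $F_p$ has been growing at nearly its full rate. Put $\delta:=(\log\frac n{k+1})^{-1/2}$, and let $n'$ maximize $F_p(d,k)\,d^{-(1-\delta)/q}$ over the integers $k+1\le d\le n$. Then
$$F_p(n',k)>(1+\varepsilon_0)\,\gamma_p(k)\,(n')^{1/q}\,(n/n')^{\delta/q}.$$
By (5.1) at $n'$, $(n/n')^{\delta/q}\le4$. So $\log(n/n')=O(1/\delta)=o(\log\frac n{k+1})$, and $n'/(k+1)\to\infty$. We keep $\delta$, and write $n$ for $n'$. Then (5.2) still holds, $\delta\to0$, and
$$F_p(d,k)\le(d/n)^{(1-\delta)/q}F_p(n,k)\qquad(k+1\le d\le n).\tag{5.3}$$

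Choose a system in $n$ unknowns with
$$\min_{\mathbb R^n}\|\mathbf r\|_p=1,\qquad\min_{\mathcal X_k}\|\mathbf r\|_p\ge(1+1/n)^{-\delta/q}F_p(n,k).\tag{5.4}$$
If $\max\{d(\mathbf x),k+1\}\le d\le n-1$, then Lemma 2.2, (5.3) and (5.4) give
$$\|\mathbf r(\mathbf x)\|_p\ge(1+1/n)^{-\delta/q}(n/d)^{(1-\delta)/q}\ge(n/d)^{(1-2\delta)/q}.\tag{5.5}$$
The right side exceeds $1$ once $\delta<1/2$. The $\ell_p$-approximate solution therefore has $d(\mathbf x)=n$. Its tight equations are all of the form $0=0$, and we delete them.

The system can now be put in normal form. By (5.5) it satisfies (3.2) with $2\delta$ in place of $\delta$, since eventually $k+1\le n/4$. By Theorem 3.1, the hypotheses of Theorem 4.1 eventually hold for every fixed $\tau$. Hence
$$\min_{\mathcal X_k}\|\mathbf r\|_p\le(1+o(1))\,\gamma_p(k)\,n^{1/q},$$
contrary to (5.2) and (5.4). □

## 6 The general case

In this section $A$ has rank $n\ge1$ and any number of columns. Define $\mathcal X_k$ as in § 0.5, taking for each scaled subsystem of rank $n$ its least squares solution of minimum $\ell_2$-norm. These solutions lie in the row space of $A$, on which $A$ is injective. So (1.2) remains valid.

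Because $\mathcal X_k$ does not change when the rows are scaled, (1.2) has a componentwise form, which applies to other isotone functions.

**Theorem 6.1** Let $1<p<\infty$, $F:=F_p(n,k)$, and let $\mathbf z$ be any point.

(a) There is a random point $X$, with finitely many values in $\mathcal X_k$, such that $\mathbb E|r_i(X)|^p\le F^p|r_i(\mathbf z)|^p$ for every $i$.

(b) Let $f(u_1,\dots,u_m)=g(u_1^p,\dots,u_m^p)$, where $g$ is concave and nondecreasing in each variable on $\mathbb R_+^m$. Then some $\mathbf x\in\mathcal X_k$ has $f(|\mathbf r(\mathbf x)|)\le f(F|\mathbf r(\mathbf z)|)$.

(c) Let $\psi_i:\mathbb R_+\to\mathbb R_+$ be nondecreasing, with $\psi_i(u)/u^p$ nonincreasing for $u>0$. Then some $\mathbf x\in\mathcal X_k$ has
$$\sum_i\psi_i(|r_i(\mathbf x)|)\le(1+F^p)\sum_i\psi_i(|r_i(\mathbf z)|).$$

Proof. (a) Suppose not. Then the compact convex hull of the vectors $(|r_i(\mathbf x)|^p)_i$, $\mathbf x\in\mathcal X_k$, misses the closed convex set $\{\mathbf u:u_i\le F^p|r_i(\mathbf z)|^p\text{ for all }i\}$. Strict separation gives $c_i\ge0$ with
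$$\min_{\mathbf x\in\mathcal X_k}\sum_ic_i|r_i(\mathbf x)|^p>F^p\sum_ic_i|r_i(\mathbf z)|^p .$$
After a small increase, all $c_i$ are positive. This contradicts (1.2) for the system whose equations are multiplied by $c_i^{1/p}$.

(b) Apply Jensen's inequality to the random point of (a).

(c) If $r_i(\mathbf z)=0$, then $r_i(X)=0$ with probability one. Otherwise
$$\psi_i(|r_i(X)|)\le\big(1+|r_i(X)/r_i(\mathbf z)|^p\big)\,\psi_i(|r_i(\mathbf z)|).$$
Add over $i$ and take expectations. □

**Corollary 6.1** Fix $1<p<\infty$. Let $\psi$ be as in Theorem 6.1(c), and positive on $(0,\infty)$. Suppose that $\psi(\lambda u)/\psi(u)\to\lambda^p$ for all $\lambda>0$, either as $u\to0$ or as $u\to\infty$. Consider the least value of $\sum_i\psi(|r_i|)$ on $\mathcal X_k$, divided by its infimum over all points. The worst such ratio over inconsistent systems of rank $n$ is
$$(1+o(1))\,\gamma_p(k)^p\,n^{p-1}\qquad\text{as }n/(k+1)\to\infty .$$

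Proof. The upper bound follows from Theorems 6.1(c) and 1.1. For the lower bound, multiply the right side of Example 2.1 by $u$. The ratio is then at least
$$\frac{(t-k)\,\psi(u)}{\sum_l(n_l+1)\,\psi\big(u/(n_l+1)\big)},$$
and its limit is at least $(t-k)\,t^{-p}\,n^{p-1}$. □

**Example 6.1** For $1\le k=o(n)$, Huber's loss has the worst ratio $(1+o(1))\,n/(4k)$. For $\psi(u)=u^2+u^4$ the worst ratio is $(1+o(1))\,n^3/16$ when $k=1$. It is $(\frac{27}{256}+o(1))(n/k)^3$ when $k\to\infty$ and $k=o(n)$.

**Remark 6.1** Let $F_{\mathrm w}(n,n+k)$ be the ratio of [5, 6, 13], which allows data and subsystems of any rank in $n$ unknowns. The function $F_2(n,k)$ is nondecreasing in $n$, as one sees by adjoining an unknown together with the equation that sets it to zero. Hence $F_{\mathrm w}(n,n+k)\le F_2(n,k)^2$. Theorem 1.1 and the lower bound of [13] then give
$$F_{\mathrm w}(n,n+k)=(1+o(1))\,\frac n{4k}\qquad\text{for }1\le k=o(n).$$

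## References

[1] A. Ben-Tal and M. Teboulle, "A geometric property of the least squares solution of linear equations", *Lin. Algeb. Appl.* **139**(1990), 165–170.

[2] L. Berg, "Three results in connection with inverse matrices", *Lin. Algeb. Appl.* **84**(1986), 63–77.

[3] M. Dereziński and M.K. Warmuth, "Unbiased estimates for linear regression via volume sampling", *Advances in Neural Information Processing Systems* **30**(2017).

[4] M.G. Dobbins, "A point in a $nd$-polytope is the barycenter of $n$ points in its $d$-faces", *Invent. Math.* **199**(2015), 287–292.

[5] S. Hanneke, S. Moran, A. Shlimovich and A. Yehudayoff, "Data selection for ERMs", *Conference on Learning Theory*, 2025.

[6] S. Hanneke, S. Moran, A. Shlimovich and A. Yehudayoff, "Open problem: Data selection for regression tasks", *Conference on Learning Theory*, 2025.

[7] A. Levy, H. Ramadas and T. Rothvoss, "Deterministic discrepancy minimization via the multiplicative weight update method", *Integer Programming and Combinatorial Optimization*, 2017.

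[8] Z. Liu and H. Wang, "Weighted data selection: Sharp upper-half and five-dimensional laws", arXiv:2610.00101, 2026.

[9] S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges", *SIAM J. Comput.* **44**(2015), 1573–1582.

[10] J. Miao and A. Ben-Israel, "The geometry of basic, approximate, and minimum norm solutions of linear equations", *Lin. Algeb. Appl.* **216**(1995), 25–42.

[11] J.R. Reay, *Generalizations of a Theorem of Carathéodory*, Mem. Amer. Math. Soc. **54**, 1965.

[12] R.T. Rockafellar, "The elementary vectors of a subspace of $\mathbb R^N$", in *Combinatorial Mathematics and its Applications*, Univ. of North Carolina Press, 1969, 104–127.

[13] G. Zhang, "Exact risk ratios for weighted data selection in linear regression", arXiv:2608.28007, 2026.
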